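\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\lw}{\ell^w_-(\R^n)}
\newcommand{\lv}{\ell^v_-(\R^N)}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{\textbf{Differentiable reservoir filters:\\ necessary and sufficient conditions of every order}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

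\begin{abstract}
The regularity of reservoir filters is usually obtained by assuming that the reservoir map is a contraction. We show that a suitable form of contractivity is also necessary. Consider a smooth reservoir with bounded states, the echo state property, and a nonconstant filter, and weight its inputs by $\lambda^j$. The filter has Taylor expansions of order $r$ at all bounded inputs if and only if the output weights are $o(\lambda^{rj})$ and, for each input bound, there is a $k$ such that all $k$-step iterates contract the reachable set by a common factor smaller than $\lambda^{rk}$. No controllability or invertibility is assumed, and the critical case is included. For systems that forget their inputs exponentially, the same condition without input bounds characterizes uniform differentiability on the whole weighted space. The sufficiency part extends to unbounded state spaces. These results correct and strengthen the differentiability theorem of Grigoryeva and Ortega.
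\end{abstract}

\section{Introduction}

\paragraph{Context and motivation.}
A reservoir computer feeds a time series to a fixed state-space system
\begin{equation}\label{res}
x_t=F(x_{t-1},z_t),\qquad F:\R^N\times\R^n\longrightarrow\R^N,\qquad t\in\mathbb Z_-=\{\dots,-1,0\},
\end{equation}
and trains only a readout of the states. The system has the {\bfi echo state property (ESP)} \cite{Jaeger} when each input $\bz=(z_t)$ has exactly one solution $\mathbf x=(x_t)$. It then defines a {\bfi filter} $U^F(\bz):=\mathbf x$ and a {\bfi functional} $H^F(\bz):=x_0$. Continuity of these maps in a norm that discounts the remote past is the {\bfi fading memory property} \cite{BC}. Sensitivity analysis and Volterra-type expansions require differentiability in such norms, and this paper determines when it holds.

\paragraph{Existing results.}
The closest result is due to Grigoryeva and Ortega \cite[Theorem 5.6]{GO}. Let $F$ be of class $C^1$ with bounded derivative, let $L_{F_x}$ and $L_{F_z}$ be the suprema of $\|D_xF\|$ and $\|D_zF\|$, and let $L_w:=\sup_jw_j/w_{j+1}$ for a weighting sequence $w$. Their theorem states that if one solution exists in the weighted spaces $\ell^w_-$ and
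\begin{equation}\label{GOcond}
L_{F_x}L_w<1,
\end{equation}
then $U^F:\lw\to\ell^w_-(\R^N)$ is well defined, Lipschitz, and differentiable. It also states a necessary condition, different from \eqref{GOcond}, on the spectral radius of the linearized system. Higher derivatives of reservoir filters are obtained there only for the supremum norm. The existence and Lipschitz assertions are correct. The differentiability assertion and the converse fail as stated, as we show in Remarks \ref{false1} and \ref{false2}.

Later work has clarified the continuous theory. The relations between the ESP, fading memory, and forgetting are established in \cite{Manj,OR}, and fading memory is linked to incremental stability in \cite{BCSF}. Sufficient conditions for differentiability are available for inputs generated by a dynamical system \cite{Stark,GHO}. Converse contraction theorems such as those in \cite{TRK} start from an exponential bound on the distance between two trajectories that is proportional to their initial distance. In our setting a bound of that type is what has to be proved. We know of no earlier condition that is both necessary and sufficient for the differentiability of nonlinear reservoir filters.

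\paragraph{Main contributions.}
We replace $L_{F_x}$ by the exponential growth rate $\rho$ of the Lipschitz constants of the iterates of $F$ on an invariant set, and $L_w$ by the spectral radius $\gamma_w\le L_w$ of the time delay. With output weights $v$, differentiability of order $r$ is governed by
\begin{equation}\label{crit}
\rho\,\gamma_w^{\,r}<1\qquad\text{and}\qquad v_j=o(w_j^r).
\end{equation}
\begin{itemize}
\item The main result, Theorem \ref{main}, shows that {\it for bounded states and weights of exponential type, \eqref{crit} is necessary and sufficient when $\rho$ is computed on the reachable set}. That set need not be a manifold or have interior points.
\item Theorem \ref{suff} proves sufficiency for unbounded states and all weights with $L_w<\infty$. For $r=1$ its hypotheses are weaker than those of \cite{GO}. It also shows that the condition on $v$ is necessary unless the filter is affine.
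\item Proposition \ref{conv} gives a valid first order converse for unbounded states.
\end{itemize}
Several ingredients are classical. Gap conditions and a loss of weight as in \eqref{crit} appear as sufficient conditions in invariant manifold theory \cite{HPS,VvG}. Proposition \ref{rigid} parallels the degeneracy of differentiable superposition operators \cite{AZ}. The main new tool is Lemma \ref{key}, a nonlinear counterpart of the fact that the products of a compact set of matrices tend to zero only if its joint spectral radius is less than one \cite{BW}. Its proof uses maximizing measures \cite{Sch,SS}, the triangularization of Oseledets \cite{Ose}, estimates modeled on stable manifold theory \cite{Rue}, and recurrence, as in the ergodic theory of extremal matrix products \cite{Mor}.

\paragraph{Organization.}
Section \ref{spaces} introduces the spaces and the rates. Section \ref{filters} treats arbitrary time-invariant filters. Section \ref{sufficient} contains the sufficient conditions, and Section \ref{character} the characterization and examples. The longer proofs are collected in the appendices.

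\section{The sequence spaces and the contraction rates of a reservoir system}\label{spaces}

\subsection{Weighted spaces and Taylor expansions}
The spaces $\R^n$ and $\R^N$ carry the Euclidean norm, and $C$ denotes a constant that may change from line to line. A {\bfi weighting sequence} $w=(w_j)_{j\ge0}$ decreases strictly from $w_0=1$ to zero. The Banach space $\lw$ consists of the left-infinite sequences with $\|\bz\|_w:=\sup_jw_j\|z_{-j}\|<\infty$. An input is {\bfi bounded} if $\|\bz\|_\infty:=\sup_t\|z_t\|<\infty$. The set $K_M:=\{\|\bz\|_\infty\le M\}$ is compact in $\lw$, and the norm induces the product topology on it.

The time delay is $(T\bz)_t:=z_{t-1}$. The input weights $w$ are always assumed to satisfy $L_w<\infty$. The norm of $T^k$ and the spectral radius of $T$ are
\[
L_{w,k}:=\sup_j\frac{w_j}{w_{j+k}},\qquad \gamma_w:=\lim_{k\to\infty}L_{w,k}^{1/k}\in[1,L_w].
\]
We call $w$ of {\bfi exponential type} if $\gamma_w>1$ and $w_j=O(\gamma_w^{-j})$. Examples are $w_j=\lambda^j(1+j)^{-s}$ with $0<\lambda<1$ and $s\ge0$, for which $\gamma_w=1/\lambda$.

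A map $f$ between Banach spaces has a {\bfi Taylor expansion of order $r$} at $\bz$ if $f(\bz+\bu)=P(\bu)+o(\|\bu\|^r)$ for a continuous polynomial $P$ of degree at most $r$ with $P(\bo)=f(\bz)$. For $r=1$ this is Fr\'echet differentiability at $\bz$. For every $r$ it follows from Fr\'echet differentiability of order $r$.

\subsection{Words and contraction rates}
A {\bfi word} of length $k$ is an element $\ba=(a_1,\dots,a_k)$ of $(\R^n)^k$, with norm $\|\ba\|_\infty:=\max_i\|a_i\|$. We set
\[
F_\ba:=F(\cdot,a_k)\circ\dots\circ F(\cdot,a_1),\qquad \bz[k]:=(z_{-k+1},\dots,z_0).
\]
Parentheses denote concatenation, so $(\bo,\ba)$ is the input that ends with $\ba$ and vanishes before. A word can be inserted in the remote past of a bounded input $\bz$ at a small cost:
\begin{equation}\label{insert}
\|(\bo,\ba,\bz[j])-\bz\|_w\le(\|\ba\|_\infty+\|\bz\|_\infty)\,w_j.
\end{equation}

Let $M\in(0,\infty]$. A nonempty set $S\subset\R^N$ is {\bfi $M$-invariant} if $F(S,a)\subset S$ for all $a\in\R^n$ with $\|a\|\le M$. For such a set define
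\[
c_k(S,M):=\sup_\ba\Lip(F_\ba|_S),\qquad d_k(S,M):=\sup_\ba\diam F_\ba(S),
\]
where $\ba$ ranges over the words of length $k$ with $\|\ba\|_\infty\le M$, and $c_0:=1$. The $c_k$ are finite whenever we use them, and they are submultiplicative. Hence the {\bfi contraction rate}
\[
\rho(S,M):=\lim_{k\to\infty}c_k(S,M)^{1/k}=\inf_{k\ge1}c_k(S,M)^{1/k}
\]
exists. It does not depend on the norm of $\R^N$, and $\rho(S,M)<\theta$ exactly when $c_k(S,M)<\theta^k$ for some $k$.

\section{Differentiable time-invariant filters and their output weights}\label{filters}

Time-invariance alone restricts the output weights for which a filter can be differentiable.

\begin{proposition}[Rigidity of differentiable filters]\label{rigid}
Let $v,w$ be weighting sequences, let $r\ge1$, and let $U:\lw\to\lv$ have the form $U(\bz)_{-j}=H(T^j\bz)$. Suppose that $U$ has a Taylor expansion of order $r$ at one bounded input. Then either $v_j=o(w_j^r)$ or, for every $k$, the map $\ba\mapsto H(\bo,\ba)$ is a polynomial of degree at most $r$ on $(\R^n)^k$.
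\end{proposition}

\noindent\textbf{Proof.} Let $P$ be the Taylor polynomial at the bounded input $\bz$. The sequence $\bu^j(\ba):=(\bo,\ba,\bz[j])-\bz$ is affine in $\ba$, so $\pi_j(\ba):=P(\bu^j(\ba))_{-j}$ is a polynomial of degree at most $r$. Since $U(\bz+\bu^j(\ba))_{-j}=H(\bo,\ba)$, inequality \eqref{insert} gives
\[
v_j\|H(\bo,\ba)-\pi_j(\ba)\|=o(w_j^r)\qquad\text{for each }\ba.
\]
If $v_j/w_j^r$ does not tend to zero, a subsequence of the $\pi_j$ converges pointwise to $H(\bo,\cdot)$. The polynomials of degree at most $r$ form a finite-dimensional space, so the limit is one of them. $\blacksquare$

\begin{remark}\label{false1}\normalfont
The map $F(x,z)=\tanh z$ satisfies the hypotheses of \cite[Theorem 5.6(i)]{GO}. By the proposition, its filter is not differentiable from $\ell^w_-(\R)$ to itself at any bounded input. At $\bo$ this can be seen directly: the derivative would be the identity, but the unit impulse $\mathbf e^j$ at time $-j$ satisfies $\|U^F(\mathbf e^j)-\mathbf e^j\|_w=(1-\tanh1)\|\mathbf e^j\|_w$. The gap lies in \cite[Lemma 2.5(iii)]{GO}, where the Taylor remainders of the components of a product map need not be uniformly small.
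\end{remark}

\begin{remark}\label{false2}\normalfont
According to \cite[Theorem 5.6(ii)]{GO}, differentiability of $U^F$ forces the operator $(\xi_t)\mapsto(D_xF(x_{t-1},z_t)\xi_{t-1})$ to have spectral radius less than one. For $F((x^1,x^2),z)=(z,\tanh x^2)$ the only solution is $x_t=(z_t,0)$. The filter is thus linear and bounded, while that spectral radius is $\gamma_w\ge1$. A converse must therefore disregard the states that no input reaches.
\end{remark}

\section{Higher order differentiability in reservoir filters with unbounded inputs}\label{sufficient}

\begin{theorem}[ESP and differentiability of every order]\label{suff}
Let $r\ge1$ and let $F$ be of class $C^1$ with bounded derivative. If $r\ge2$, assume that $F$ is smooth and that each of its derivatives of positive order is bounded. Let $w$ be a weighting sequence and let $S\subset\R^N$ be a closed $\infty$-invariant set such that
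\[
\rho(S,\infty)\,\gamma_w^{\,r}<1.
\]
\begin{description}
\item[(i)] Each $\bz\in\lw$ has exactly one solution $U^F(\bz)$ in $S^{\mathbb Z_-}\cap\ell^w_-(\R^N)$. The filter $U^F:\lw\to\ell^w_-(\R^N)$ is Lipschitz with constant $L_{F_z}\sum_{j\ge0}c_j(S,\infty)L_{w,j}$, and the functional $H^F$ is of class $C^r$.
\item[(ii)] Let $v$ be a weighting sequence with $v_j=O(w_j)$. The following are equivalent for $U^F:\lw\to\lv$:
\begin{description}
\item[(a)] $U^F$ is of class $C^r$;
\item[(b)] $U^F$ has a Taylor expansion of order $r$ at some bounded input;
\item[(c)] $v_j=o(w_j^r)$, or $U^F$ is affine.
\end{description}
\item[(iii)] If $F$ is of class $C^2$ and $D^2F$ is bounded, then $D^rH^F$ is uniformly continuous. So is $D^rU^F$ when the conditions in {\bf (ii)} hold.
\end{description}
\end{theorem}

\begin{remark}\normalfont
Condition \eqref{GOcond}, in any norm on $\R^N$, implies the hypothesis with $S=\R^N$ and $r=1$, and no solution has to be known beforehand. For weights with $\gamma_w=1$, such as $w_j=1/(1+j)$, the hypothesis reads $\rho(S,\infty)<1$ for every $r$.
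\end{remark}

\section{Characterization of reservoir filter differentiability}\label{character}

\subsection{Necessary and sufficient conditions}

Let $D_N\subset\R^N$ be a compact $\infty$-invariant set. We say that $F$ has the {\bfi ESP in $D_N$} if each $\bz\in\lw$ has exactly one solution with values in $D_N$. The {\bfi reachable set} $\cR$ is then the closure of the range of $H^F$. It is compact and $\infty$-invariant. The number $d_j(\cR,M)$ measures how much the present state can depend on what happened before the last $j$ inputs, when those inputs are bounded by $M$.

\begin{theorem}[Characterization of differentiability of order $r$]\label{main}
Let $r\ge1$ and let $F$ be smooth (class $C^2$ suffices if $r=1$). Let $w$ be of exponential type and let $v$ be any weighting sequence. Suppose that $F$ has the ESP in a compact set $D_N$ and that $U^F:\lw\to\lv$ is not constant.
\begin{description}
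\item[(i)] The following are equivalent:
\begin{description}
\item[(a)] $U^F$ has a Taylor expansion of order $r$ at every bounded input;
\item[(b)] $v_j=o(w_j^r)$, and $\rho(\cR,M)\,\gamma_w^{\,r}<1$ for every finite $M$;
\item[(c)] $v_j=o(w_j^r)$, and $d_j(\cR,M)=o(w_j^r)$ for every finite $M$.
\end{description}
\item[(ii)] Suppose also that each derivative of $F$ (of order at most two if $r=1$) is bounded on $B\times\R^n$ for every ball $B$. Then the following are equivalent:
\begin{description}
\item[(a)] $U^F$ is of class $C^r$ on $\lw$, $D^rU^F$ is uniformly continuous, and $d_j(\cR,\infty)=O(\vartheta^j)$ for some $\vartheta\in(0,1)$;
\item[(b)] $v_j=o(w_j^r)$ and $\rho(\cR,\infty)\,\gamma_w^{\,r}<1$;
\item[(c)] $v_j=o(w_j^r)$ and $d_j(\cR,\infty)=o(w_j^r)$.
\end{description}
\end{description}
The same equivalences hold for $H^F$ in place of $U^F$ once the condition on $v$ is deleted.
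\end{theorem}

\begin{remark}\label{plain}\normalfont
In {\bf (i)} only the base point is bounded. The perturbations range over all of $\lw$, and no uniformity in the base point is required. Fr\'echet differentiability of order $r$ on all of $\lw$ lies between {\bf (i)(a)} and {\bf (ii)(a)}. Under the hypotheses of {\bf (ii)} it is therefore equivalent to all six conditions whenever $\rho(\cR,M)=\rho(\cR,\infty)$ for some finite $M$. We do not characterize it in general.
\end{remark}

For unbounded states the condition $\rho\gamma_w^r<1$ cannot be necessary when $r\ge2$, because a bounded linear functional is smooth. At first order it remains necessary, even without uniqueness of solutions.

\begin{proposition}[A converse for unbounded states]\label{conv}
Let $F$ be of class $C^2$ and let $w$ be of exponential type. Suppose that $H:\lw\to\R^N$ satisfies $H(\bz)=F(H(T\bz),z_0)$ and is differentiable at every bounded input. Then, for each finite $M$, the set $H(K_M)$ is compact and $M$-invariant, and $\rho(H(K_M),M)\,\gamma_w<1$.
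\end{proposition}

\subsection{Examples}

\paragraph{Echo state networks.}
Let $F(x,z)=\tanh(Ax+A_{\rm in}z)$ and $D_N=[-1,1]^N$. Assume that $(A,A_{\rm in})$ is controllable and that $A$ is normal or has nonnegative entries, with spectral radius $s<1$. The Jacobian of $F_\ba$ is $J_kA\cdots J_1A$, where the $J_i$ are diagonal with entries in $(0,1]$. In both cases its norm is at most $\|A^k\|$, which gives the ESP and $\rho(\cR,\infty)\le s$. Differentiating $a\mapsto F_{(a,0,\dots,0)}(0)$ at $a=0$ gives $\|A^kA_{\rm in}\|\le c_k(\cR,M)\|A_{\rm in}\|$. Controllability gives $\|A^k\|\le C\max_{0\le i<N}\|A^{k+i}A_{\rm in}\|$. Hence $\rho(\cR,M)=s$ for every $M$. For $w_j=\lambda^j$ and $v_j=\nu^j$, Remark \ref{plain} yields
\[
U^F:\lw\to\lv\ \text{ is $r$ times differentiable}\quad\Longleftrightarrow\quad\max\{s,\nu\}<\lambda^r.
\]

\paragraph{A state-affine system.}
Let $F(x,z)=\lambda(1-e^{-z^2})x+\sin z$, $D_1=\{|x|\le1/(1-\lambda)\}$, and $w_j=\lambda^j$. Then $\rho(\cR,M)=\lambda(1-e^{-M^2})$ and $\rho(\cR,\infty)=\lambda$. So $H^F$ is differentiable at every bounded input, but it has no uniformly continuous derivative on $\ell^w_-(\R)$. The two parts of Theorem \ref{main} thus describe different properties.

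\section{Appendices}

\subsection{Proof of Theorem \ref{suff}}

Write $c_k=c_k(S,\infty)$ and $\rho=\rho(S,\infty)$, and fix $\sigma>\rho$ with $\sigma\gamma_w^r<1$. Then
\begin{equation}\label{sum}
c_k\le C\sigma^k,\qquad\sum_{j\ge0}(j+1)^r\sigma^jL_{w,j}^r<\infty.
\end{equation}
Nothing is assumed about the directions transversal to $S$, which enter the higher derivatives. We control these by interpolation.

\begin{lemma}\label{kernel}
For $0\le q<r$ there is a constant $C$ such that $\|D^q_\ba\,\partial_{a_1}F_\ba(x)\|\le C\sigma^k$ for all $x\in S$ and all words $\ba$ of length $k\ge1$.
\end{lemma}

\noindent\textbf{Proof of the lemma.} Since $F(x,a_1)\in S$ for all $a_1$,
\begin{equation}\label{first}
\|\partial_{a_1}F_\ba(x)\|\le L_{F_z}c_{k-1}.
\end{equation}
This settles $q=0$, so let $r\ge2$. We use the Landau--Kolmogorov inequality \cite{Kol}: for a smooth bounded $f$ with bounded derivatives and $0\le q\le Q$,
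\begin{equation}\label{LK}
\sup\|D^qf\|\le C_Q\,(\sup\|f\|)^{1-q/Q}\,(\sup\|D^Qf\|)^{q/Q}.
\end{equation}
It is classical for $f:\R\to\R$. Restricting to lines, applying linear functionals, and polarizing extends it to maps between normed spaces, with $C_Q$ independent of the spaces.

Let $N_q(k):=1+\sup\|D_\ba^qF_\ba(x)\|$, with the supremum over $x\in S$ and words of length $k$, and let $s_q:=\limsup_kk^{-1}\log N_q(k)\ge0$. We claim that $s_q=0$ for all $q\ge1$. Applying \eqref{first} to each letter gives $N_1(k)\le1+L_{F_z}\sum_jc_j$, so $s_1=0$. For $q\ge2$ and $L:=1+\sup\|DF\|$, the formula of Fa\`a di Bruno gives
\[
N_q(k)\le LN_q(k-1)+C\sum N_{q_1}(k-1)\cdots N_{q_l}(k-1),
\]
where $C$ depends on $q$ but not on $k$, and the sum runs over $q_1+\dots+q_l=q$ with $l\ge2$ and $q_i\ge1$. Hence
\begin{equation}\label{rec}
s_q\le\max\{\log L,\ \max(s_{q_1}+\dots+s_{q_l})\}.
\end{equation}
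By induction, $s:=\sup_qs_q/q\le\log L$. Applying \eqref{LK} to $\ba\mapsto D_\ba F_\ba(x)$ gives $s_q\le\frac{q-1}{Q-1}s_Q$ for $Q>q$. Letting $Q\to\infty$, we get $s_q\le(q-1)s$.

Suppose that $s>0$. Choose $q_0\ge2$ with $\log L\le(q_0-1)s$, and set $s':=(1-1/q_0)s$. Then $s_q\le qs'$ for $q\le q_0$, and \eqref{rec} extends this by induction to all $q$. Thus $s\le s'<s$, a contradiction. The claim follows.

Finally, \eqref{first} and \eqref{LK} bound $\|D_\ba^q\partial_{a_1}F_\ba(x)\|$ by $Cc_{k-1}^{1-q/Q}N_{Q+1}(k)^{q/Q}$. The $k$-th root of this bound tends to $\rho^{1-q/Q}$, which is less than $\sigma$ for large $Q$. $\blacktriangledown$

\medskip
\noindent\textbf{(i)} An iterate of $F(\cdot,0)$ is a contraction of the complete set $S$, so $F(\cdot,0)$ has a fixed point $p\in S$. Put $H_m(\bz):=F_{\bz[m]}(p)$. By \eqref{first},
\[
\|H_{m+1}(\bz)-H_m(\bz)\|\le L_{F_z}c_m\|z_{-m}\|\le L_{F_z}c_mL_{w,m}\|\bz\|_w.
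\]
So $H_m$ converges, uniformly on bounded subsets of $\lw$, to a map $H$ with values in $S$ and $H(\bz)=F(H(T\bz),z_0)$. Thus $U^F(\bz)_{-i}:=H(T^i\bz)$ is a solution. Changing one entry at a time gives
\[
\|H(\bz)-H(\bz')\|\le L_{F_z}\sum_jc_j\|z_{-j}-z'_{-j}\|.
\]
This yields the stated Lipschitz constant. As $U^F(\bo)$ is a constant sequence, $U^F$ maps into $\ell^w_-(\R^N)$. Two solutions in $S^{\mathbb Z_-}\cap\ell^w_-(\R^N)$ for the same input satisfy $\|\mathbf x-\mathbf x'\|_w\le c_kL_{w,k}\|\mathbf x-\mathbf x'\|_w$ for all $k$, so they coincide.

Let $1\le q\le r$, let $\bj=(j_1,\dots,j_q)$ be a tuple of nonnegative integers, and put $j:=\max_lj_l$. The partial derivative of $H_m$ with respect to $z_{-j_1},\dots,z_{-j_q}$ vanishes if $j\ge m$. Otherwise it equals
\[
h_\bj\big(H_{m-j-1}(T^{j+1}\bz),\,\bz[j+1]\big),
\]
where $h_\bj(x,\ba)$ is the corresponding partial derivative of $F_\ba(x)$ for words of length $j+1$. This derivative involves the first letter, so $\|h_\bj(x,\ba)\|\le C\sigma^j$ for $x\in S$ by Lemma \ref{kernel}. Since $h_\bj$ is continuous, each of these partial derivatives converges uniformly on bounded sets as $m\to\infty$. The tuples with maximum $j$ contribute at most $C(j+1)^q\sigma^jL_{w,j}^q$ to the norm of $D^qH_m$, and this is summable by \eqref{sum}. Hence $D^qH_m$ converges uniformly on bounded sets. Therefore $H^F=H$ is of class $C^r$, with
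\begin{equation}\label{series}
D^qH(\bz)(\bu^1,\dots,\bu^q)=\sum_\bj h_\bj\big(H(T^{j+1}\bz),\bz[j+1]\big)(u^1_{-j_1},\dots,u^q_{-j_q}).
\end{equation}

\noindent\textbf{(ii)} Clearly (a) implies (b). Suppose that (b) holds and $v_j\ne o(w_j^r)$. By Proposition \ref{rigid} the Lipschitz maps $\ba\mapsto H(\bo,\ba)=F_\ba(p)$ are polynomials, hence affine. Then the $H_m$, $H$, and $U^F$ are affine, which gives (c).

Assume (c). An affine Lipschitz map is smooth, so we may suppose that $v_j=o(w_j^r)$. From \eqref{series} and $1/w_{i+j}\le L_{w,j}/w_i$ we obtain, for $1\le q\le r$,
\[
\|D^q(H\circ T^i)(\bz)\|\le Cw_i^{-q}\sum_j(j+1)^q\sigma^jL_{w,j}^q\le Cw_i^{-r}.
\]
Also $\|H(T^i\bz)\|\le C(1+\|\bz\|_w)/w_i$. Let $U_m$ be obtained from $U^F$ by setting to zero the output components at times $t\le-m$. Each $U_m$ is of class $C^r$. Since $v_i/w_i^r\to0$, the $U_m$ converge to $U^F$ in $\lv$ uniformly on bounded sets, and their derivatives of orders $1,\dots,r$ converge uniformly on $\lw$. This proves (a).

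\medskip
\noindent\textbf{(iii)} Each $h_\bj$ is now Lipschitz, and so is each term of \eqref{series} as a function of $\bz$. The series converges uniformly, so $D^rH$ is uniformly continuous. The same then holds for each $D^rU_m$ and for their uniform limit. The affine case is trivial. $\blacksquare$

\subsection{Inputs that realize the contraction rate}

Let $R$ be a compact subset of a closed ball $B\subset\R^N$. Let $\cG$ be a compact subset of $C^1(B,\R^N)$. Assume that every $g\in\cG$ maps $R$ into $R$, and that $g$ and $Dg$ are Lipschitz on $B$ with a constant $\Lambda\ge1$ independent of $g$. Define $c_k$, $d_k$, and $\rho$ as in Section \ref{spaces}, using the compositions of $k$ elements of $\cG$ on $R$. The next lemma shows that the rate $\rho$, which a priori could be visible only on infinitesimal scales, is attained on a fixed finite set.

\begin{lemma}\label{key}
Assume that $\rho>0$, that $d_k\to0$, and that the following holds.
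\begin{description}
\item[(E)] There are $\vartheta\in(0,1)$ and nonempty compact connected sets $R_1\subset R_2\subset\cdots\subset R$, invariant under $\cG$ and with union dense in $R$, such that $\diam(g_{-1}\circ\dots\circ g_{-j}(R_m))=O(\vartheta^j)$ for each $m$ and each sequence $g_{-1},g_{-2},\dots$ in $\cG$. The constant may depend on $m$ and on the sequence.
\end{description}
Let $R^0$ be dense in $R$. Then there are a finite set $Y\subset R^0$, a constant $\Gamma$, and a sequence $g_{-1},g_{-2},\dots$ in $\cG$ such that $\Psi_j:=g_{-1}\circ\dots\circ g_{-j}$ satisfies
\begin{equation}\label{extremal}
\rho^j+\diam\Psi_j(R)\le\Gamma\diam\Psi_j(Y)\qquad\text{for infinitely many }j.
\end{equation}
\end{lemma}

Besides the ergodic theorem and the ergodic decomposition, the proof uses Atkinson's recurrence theorem \cite{Atk} in the following form. {\it Let $\tau$ be an invertible ergodic measure-preserving map of a standard probability space, let $f$ be real and integrable with mean zero, and let $\Omega'$ have positive measure. Then for almost every $\omega\in\Omega'$ there are infinitely many $j\ge1$ with $\tau^j\omega\in\Omega'$ and $|\sum_{0\le t<j}f(\tau^t\omega)|<1$.}

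\medskip
\noindent\textbf{Proof. Step 1: a stationary extremal trajectory.}
Consider the tuples $(g,y,y',O,\Delta)$ in which $g\in\cG$, $y\ne y'$ belong to $R$, $O$ is an orthogonal matrix with first column $(y-y')/\|y-y'\|$, and $\Delta$ is upper triangular with $\Delta^{11}\ge0$ and $\|\Delta\|\le3\Lambda$. The closure $\mathcal A$ of this set is a compact metric space. Let $\tau$ be the shift $(\tau\omega)_t=\omega_{t+1}$ on $\mathcal A^{\mathbb Z}$.

Fix $k$. Since $c_k\ge\rho^k$, there are $g_0,\dots,g_{k-1}\in\cG$ and trajectories $y_{t+1}=g_t(y_t)$, $y'_{t+1}=g_t(y'_t)$ in $R$ with $\|y_k-y_k'\|\ge\frac12\rho^k\|y_0-y_0'\|>0$. Put
\[
\xi_t:=\frac{y_t-y'_t}{\|y_t-y'_t\|},\qquad\kappa_t:=\frac{\|y_{t+1}-y'_{t+1}\|}{\|y_t-y'_t\|},\qquad
\widetilde A_t:=Dg_t(y_t)+\big(\kappa_t\xi_{t+1}-Dg_t(y_t)\xi_t\big)\xi_t^\top.
\]
Then $\widetilde A_t\xi_t=\kappa_t\xi_{t+1}$, $\|\widetilde A_t\|\le3\Lambda$, and $\|\widetilde A_t-Dg_t(y_t)\|\le\Lambda d_t$. Successive QR factorizations give $\widetilde A_tO_t=O_{t+1}\Delta_t$, where $O_t$ is orthogonal with first column $\xi_t$, and $\Delta_t$ is upper triangular with $\Delta_t^{11}=\kappa_t$. Repeat the $k$ tuples $(g_t,y_t,y'_t,O_t,\Delta_t)$ periodically, and let $\mu_k$ be the invariant probability measure on the resulting periodic orbit of $\tau$. Let $\mu$ be a weak limit point of the $\mu_k$.

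The $\mu_k$-integral of the continuous function
\[
\|y_0-y_0'\|+\|g_0(y_0)-y_1\|+\|Dg_0(y_0)O_0-O_1\Delta_0\|
\]
is at most $Ck^{-1}(1+\sum_{t<k}d_t)$, which tends to zero. So $\mu$ is carried by the compact invariant set $\Omega$ on which, for all $t\in\mathbb Z$,
\[
y_t=y'_t=:x_t,\qquad x_{t+1}=g_t(x_t),\qquad A_tO_t=O_{t+1}\Delta_t,\quad\text{where }A_t:=Dg_t(x_t).
\]
The function $\varphi:=\log\Delta_0^{11}$ is upper semicontinuous and bounded above, and $\int\varphi\,d\mu_k\ge\log\rho-k^{-1}\log2$. Hence $\int\varphi\,d\mu\ge\log\rho$. We replace $\mu$ by an ergodic component with the same property. In particular $\varphi$ is integrable.

For $\omega\in\Omega$ write $\Phi_t:=g_{t-1}\circ\dots\circ g_0$ and $A^{(t)}:=A_{t-1}\cdots A_0$, and let $\xi$ be the first column of $O_0$. By the definition of $\mathcal A$, the vector $\xi$ is a limit of directions $(y-y')/\|y-y'\|$ with $y,y'\in R$ tending to $x_0$. Moreover,
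\begin{equation}\label{growth}
\log\|A^{(t)}\xi\|=\sum_{0\le s<t}\varphi(\tau^s\omega).
\end{equation}

\noindent\textbf{Step 2: the linearized equation.}
For $\alpha>0$ let $E_\alpha$ be the space of sequences $u=(u_t)_{t\ge0}$ in $\R^N$ with $|u|_\alpha:=\sup_t\alpha^{-t}\|u_t\|<\infty$, and put $(\cL u)_t:=u_{t+1}-A_tu_t$. We claim that, given $0<\alpha<\alpha'$, for almost every $\omega$ there is a bounded linear map $G:E_\alpha\to E_{\alpha'}$ with $\cL Ge=e$ for all $e\in E_\alpha$.

In the frames $O_t$ the equation $\cL u=e$ is triangular with bounded coefficients. We solve it from the last row upwards, passing through $N$ successive rates between $\alpha$ and $\alpha'$. It thus suffices to treat a scalar equation $u_{t+1}=\delta_tu_t+e_t$, where $\delta_t$ is a fixed diagonal entry of $\Delta_t$. Let $\chi:=\int\log|\delta_0|\,d\mu\in[-\infty,\infty)$.

If $\chi>\log\alpha$, then $\Pi_t:=\delta_0\cdots\delta_{t-1}$ satisfies $|\Pi_t|=\exp(\chi t+o(t))$ almost surely. The solution $u_t:=-\Pi_t\sum_{s\ge t}e_s/\Pi_{s+1}$ therefore obeys $|u_t|\le|e|_\alpha\,\alpha^t\exp(o(t))$.

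If $\chi\le\log\alpha$, choose $\epsilon>0$ with $\chi':=\int\log\max\{|\delta_0|,\epsilon\}\,d\mu<\log\alpha'$. Almost surely $\Pi_t:=\prod_{s<t}\max\{|\delta_s|,\epsilon\}=\exp(\chi't+o(t))$. The solution with $u_0=0$ obeys
\[
|u_t|\le\Pi_t\sum_{s<t}|e_s|/\Pi_{s+1}\le|e|_\alpha\max\{\alpha,\exp\chi'\}^t\exp(o(t)).
\]
In both cases the $o(t)$ terms do not depend on $e$, and the claim follows.

\medskip
\noindent\textbf{Step 3: exponential forgetting on all of $R$.}
Fix $\beta\in(\vartheta,1)$. We show that
\begin{equation}\label{forward}
\diam\Phi_t(R)=O(\beta^t)\qquad\text{for almost every }\omega.
\end{equation}
By (E), the measurable function $C_m(\omega):=\sup_j\vartheta^{-j}\diam(g_{-1}\circ\dots\circ g_{-j}(R_m))$ is finite, and $\diam\Phi_t(R_m)\le C_m(\tau^t\omega)\vartheta^t$. By the ergodic theorem, the successive visits $t_l$ to a set of positive measure on which $C_m$ is bounded satisfy $t_{l+1}-t_l=o(t_l)$. Each step multiplies diameters by at most $\Lambda$. Hence, almost surely,
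\begin{equation}\label{forwardm}
\diam\Phi_t(R_m)=o(\beta^t)\qquad\text{for every }m.
\end{equation}
Also $x_0\in R_m$, because $x_0=g_{-1}\circ\dots\circ g_{-j}(x_{-j})$ is within $d_j$ of $R_m$ for every $j$.

It remains to obtain a bound independent of $m$. For $\Gamma\in\mathbb N$ let $\Omega_\Gamma$ be the set of $\omega$ for which
\begin{equation}\label{apriori}
|u|_\beta\le\Gamma\big(\|u_0\|+|\cL u|_{\beta^2}\big)\qquad\text{for all }u\in E_\beta.
\end{equation}
This is a Borel set. Indeed, its complement is the union over integers $i\ge1$ and $t\ge0$ of the projections of the sets
\[
\{(\omega,u):|u|_\beta\le i,\ \|u_0\|+|\cL u|_{\beta^2}\le1,\ \|u_t\|\ge(\Gamma+1/i)\beta^t\},
\]
which are compact in the product topology. Almost every $\omega$ lies in some $\Omega_\Gamma$. To see this, take $G:E_{\beta^2}\to E_\beta$ from Step 2. If $u\in E_\beta$ and $\cL u\in E_{\beta^2}$, then $u-G\cL u$ belongs to the finite-dimensional space $E_\beta\cap\ker\cL$, on which the norm of the initial value is equivalent to $|\cdot|_\beta$.

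By Poincar\'e recurrence, for almost every $\omega$ there are $\Gamma$ and $j$ with $\tau^j\omega\in\Omega_\Gamma$ and $4\Gamma^2\Lambda d_j<1$. Note that $d_j>0$ because $\rho>0$. Put
\[
f(y):=\sup_{t\ge0}\beta^{-t}\|\Phi_{j+t}(y)-x_{j+t}\|.
\]
By \eqref{forwardm}, $f$ is finite and continuous on each $R_m$. The sequence $u_t=\Phi_{j+t}(y)-x_{j+t}$ satisfies $\|u_{t+1}-A_{j+t}u_t\|\le\Lambda\|u_t\|^2$. So \eqref{apriori} at $\tau^j\omega$ gives $f\le\Gamma(d_j+\Lambda f^2)$ on $R_m$, which excludes the value $2\Gamma d_j$. Since $R_m$ is connected and $f(x_0)=0$, we have $f\le2\Gamma d_j$ on every $R_m$. By density each term of the supremum obeys this bound on $R$, which proves \eqref{forward}.

\medskip
\noindent\textbf{Step 4: reduction to finitely many points.}
Choose $\rho\beta<\alpha<\alpha'<\rho$. Fix $\omega$ for which \eqref{forward} holds and $G:E_\alpha\to E_{\alpha'}$ exists. For $y,y'\in R$ let $u_t:=\Phi_t(y)-\Phi_t(y')$ and $\eta:=\max\{\|y-x_0\|,\|y'-x_0\|\}$. Since $Dg_t$ is Lipschitz,
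\[
\|(\cL u)_t\|\le\Lambda\min\{C\beta^t,\Lambda^t\eta\}\,c_t\,\|y-y'\|.
\]
As $\beta^tc_t/\alpha^t\to0$, it follows that $|G\cL u|_{\alpha'}\le\varepsilon(\eta)\|y-y'\|$ for a bounded function $\varepsilon$ with $\varepsilon(\eta)\to0$ as $\eta\to0$. The sequence $u-G\cL u$ lies in $\ker\cL$. Calling its initial value $\psi(y,y')$, we get
\begin{equation}\label{linear}
\|\Phi_t(y)-\Phi_t(y')-A^{(t)}\psi(y,y')\|\le\varepsilon(\eta)\,\|y-y'\|\,(\alpha')^t,\qquad t\ge0.
\end{equation}

Fix a sequence $y^1,y^2,\dots$ in $R^0$, independent of $\omega$ and dense in $R$, and put $Y_\Gamma:=\{y^1,\dots,y^\Gamma\}$. Let $W\subset\R^N$ be the span of the vectors $\psi(y^i,y^l)$. The case $t=0$ of \eqref{linear} shows that these vectors are bounded. It also shows that $\xi\in W$, since $W$ is closed and, by density, $\xi$ is a limit of directions $(y^i-y^l)/\|y^i-y^l\|$ with $y^i,y^l\to x_0$.

Choose a basis of $W$ among the $\psi(y^i,y^l)$. By \eqref{linear}, $\|A^{(t)}|_W\|\le C(\diam\Phi_t(Y_\Gamma)+(\alpha')^t)$ once $Y_\Gamma$ contains the points used in this basis. Applying \eqref{linear} again to all pairs $(y^i,y^l)$ and enlarging $\Gamma$, we obtain
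\begin{equation}\label{finite}
\|A^{(t)}\xi\|+\diam\Phi_t(R)\le\Gamma\big(\diam\Phi_t(Y_\Gamma)+(\alpha')^t\big)\qquad\text{for all }t\ge0.
\end{equation}

\noindent\textbf{Step 5: recurrence.}
For fixed $\Gamma\in\mathbb N$, condition \eqref{finite} defines a closed subset $\Omega'$ of $\Omega$. By Step 4 we can choose $\Gamma$ with $\mu(\Omega')>0$. Apply Atkinson's theorem to the map $\tau^{-1}$ and the function $\varphi\circ\tau^{-1}-\int\varphi\,d\mu$. We obtain $\omega$ and infinitely many $j$ with
\[
\tau^{-j}\omega\in\Omega',\qquad\sum_{s=1}^j\varphi(\tau^{-s}\omega)\ge j\log\rho-1.
\]
At the point $\tau^{-j}\omega$, the map $\Phi_j$ is $\Psi_j$. So \eqref{growth} and \eqref{finite} with $t=j$ give
\[
\tfrac13\rho^j+\diam\Psi_j(R)\le\Gamma\diam\Psi_j(Y_\Gamma)+\Gamma(\alpha')^j.
\]
Since $\alpha'<\rho$, the last term can be absorbed on the left for large $j$. This is \eqref{extremal}, with $Y=Y_\Gamma$ and a larger constant. $\blacksquare$

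\subsection{Proof of Theorem \ref{main}}

\noindent\textbf{Preliminaries.}
Write $H=H^F$ and $p:=H(\bo)$. Uniqueness of solutions gives $U^F(\bz)_{-j}=H(T^j\bz)$ and $H(\bz,\ba)=F_\ba(H(\bz))$. In particular $F(p,0)=p$. For any points $y_k\in D_N$ we have $F_{\bz[k]}(y_k)\to H(\bz)$, since a diagonal argument shows that every limit point is the final state of a solution in $D_N$. This has two consequences.

First, the continuous functions $\bz\mapsto\diam F_{\bz[k]}(D_N)$ decrease to zero on the compact set $K_M$. By Dini's theorem, $d_k(\cR,M)\to0$ for finite $M$. This is the uniform forgetting property of \cite{Jaeger,OR}.

Second, the set $\cR^0$ of all the points $F_\ba(p)$ is dense in $\cR$. Let $\cR_m$ be the closure of $\{F_\ba(p):\|\ba\|_\infty\le m\}$. It is compact and $m$-invariant. It is connected because, for each length, the words with $\|\ba\|_\infty\le m$ produce a connected set that contains $p$. Likewise $\cR$ is connected.

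Fix a closed ball $B\supset D_N$. For finite $M$, the family $\cG_M:=\{F(\cdot,a)|_B:\|a\|\le M\}$ and the set $R=\cR$ satisfy the assumptions made before Lemma \ref{key}. Under the hypotheses of {\bf (ii)}, so does the $C^1$-closure $\cG_\infty$ of $\bigcup_M\cG_M$, by the Arzel\`a--Ascoli theorem. Taking this closure does not change $c_k$ or $d_k$.

\medskip
\noindent\textbf{(b) and (c) are equivalent in both parts.}
We have $d_j/w_j^r\le c_jL_{w,j}^r\diam\cR$, so (b) implies (c). Assume (c). If $\rho=0$ there is nothing to prove. Otherwise Lemma \ref{key} applies with $R_m=\cR$ and $\vartheta=\gamma_w^{-r}$. It gives $\rho^j\le\Gamma d_j=o(\gamma_w^{-rj})$ along a subsequence, so $\rho\gamma_w^r<1$.

\medskip
\noindent\textbf{(i), (a) implies (b).}
Suppose that $v_j\ne o(w_j^r)$. By Proposition \ref{rigid} the bounded maps $\ba\mapsto F_\ba(p)$ are polynomials, hence constant. Then $\cR=\{p\}$, contrary to the hypothesis. So $v_j=o(w_j^r)$. From here on we use only the Taylor expansions of $H$.

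Suppose that $\rho:=\rho(\cR,M)\ge\gamma_w^{-r}$ for some finite $M$. Sequences in $\cG_M$ correspond to inputs $\bz\in K_M$, with $\Psi_j=F_{\bz[j]}$ and
\begin{equation}\label{ident}
\Psi_j(F_\ba(p))=H(\bo,\ba,\bz[j]).
\end{equation}
The expansion at $\bz$ gives $\|H(\bz')-H(\bz)\|\le C\|\bz'-\bz\|_w$ for $\bz'$ near $\bz$. By \eqref{insert}, $\diam\Psi_j(\cR_m)=O(w_j)$. Thus (E) holds for the sets $\cR_m$, $m\ge M$, with $\vartheta=1/\gamma_w$.

Lemma \ref{key} provides $\bz\in K_M$, a finite set $Y\subset\cR^0$, and infinitely many $j$ that satisfy \eqref{extremal}. Padding words with initial zeros, we write $Y=\{F_\ba(p):\ba\in Z\}$ for a finite set $Z\subset(\R^n)^k$. For those $j$ define
\[
f_j(\ba):=\frac{\Psi_j(F_\ba(p))-\Psi_j(p)}{\diam\Psi_j(Y)},\qquad\ba\in(\R^n)^k.
\]
Then $\diam f_j(Z)=1$. By \eqref{extremal}, $\|f_j\|\le\Gamma$ on all of $(\R^n)^k$, and the denominator is at least $\rho^j/\Gamma\ge w_j^r/C$. By \eqref{ident}, \eqref{insert}, and the expansion at $\bz$, there are polynomials $\pi_j$ of degree at most $r$ with $f_j-\pi_j\to0$ pointwise. The $\pi_j$ are pointwise bounded and lie in a finite-dimensional space, so a subsequence converges to a polynomial $\pi$. This polynomial is bounded by $\Gamma$, hence constant. But $\diam\pi(Z)=1$, a contradiction.

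\medskip
\noindent\textbf{(ii), (a) implies (b).}
The condition on $v$ follows from {\bf (i)}. Suppose that $\rho:=\rho(\cR,\infty)\ge\gamma_w^{-r}$. Lemma \ref{key} applies to $\cG_\infty$ with $R_m=\cR$. For each $j$ in \eqref{extremal}, choose a word $\mathbf b^j$ of length $j$ with $\sup_\cR\|F_{\mathbf b^j}-\Psi_j\|\le\rho^j/j$. For large $j$, \eqref{extremal} then holds with $F_{\mathbf b^j}$ in place of $\Psi_j$ and a larger constant. Now expand $H(\bo,\ba,\mathbf b^j)$ around $(\bo,\mathbf b^j)$. Since $D^rH$ is uniformly continuous, the Taylor remainder is $o(\|\bu\|_w^r)$ uniformly in the base point. The preceding paragraph therefore gives the same contradiction.

\medskip
\noindent\textbf{(ii), (b) implies (a).}
Let $\zeta:\R^N\to\R$ be smooth, compactly supported, and equal to one on $D_N$. Apply Theorem \ref{suff} to $\zeta(x)F(x,z)$ with $S=\cR$. By the ESP the resulting filter is $U^F$. The sequence $d_j(\cR,\infty)$ decays exponentially because $\rho(\cR,\infty)<1$.

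\medskip
\noindent\textbf{(i), (b) implies (a).}
Let $\bz\in K_M$. Choose a smooth compactly supported map $\iota:\R^n\to\R^n$ with $\|\iota\|\le M+2$ and $\iota(a)=a$ for $\|a\|\le M+1$. The map $\widetilde F(x,a):=\zeta(x)F(x,\iota(a))$ has bounded derivatives and leaves $\cR$ invariant, with contraction rate at most $\rho(\cR,M+2)$. By Theorem \ref{suff} it has a filter $\widetilde U:\lw\to\lv$ of class $C^r$ with states in $\cR$, and $\widetilde U(\bz)=U^F(\bz)$ by the ESP. It suffices to show that the two filters agree to order $r$ at $\bz$.

Fix $\sigma>\rho(\cR,M+2)$ with $\sigma\gamma_w^r<1$. For $0<\|\bu\|_w\le1$ let $m$ be the largest integer with $\|\bu\|_w\le w_m$, so that $\|\bu\|_w\ge w_m/L_w$. The last $m$ entries of $\bz+\bu$ are bounded by $M+1$. Hence $U^F(\bz+\bu)$ and $\widetilde U(\bz+\bu)$ obey the same recursion in $\cR$ for $t>-m$. At time $-i$ they differ by at most $C\sigma^{m-i}$ if $i\le m$, and by at most $\diam\cR$ otherwise. With $\epsilon_i:=v_i/w_i^r$ we obtain
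\[
\frac{\|U^F(\bz+\bu)-\widetilde U(\bz+\bu)\|_v}{\|\bu\|_w^r}\le C\max\Big\{\max_{i\le m}\epsilon_i\,L_{w,m-i}^r\,\sigma^{m-i},\ \sup_{i>m}\epsilon_i\Big\}.
\]
Both $\epsilon_i$ and $L_{w,i}^r\sigma^i$ tend to zero. So the right-hand side tends to zero as $m\to\infty$, that is, as $\bu\to\bo$.

For the statements on $H^F$, recall that the necessity of the rate conditions used only $H^F$. Their sufficiency follows by taking $v_j=w_j^{r+1}$ and projecting on time zero. $\blacksquare$

\subsection{Proof of Proposition \ref{conv}}

The functional $H$ is continuous on the compact convex set $K_M$. So $R:=H(K_M)$ is compact, connected, and $M$-invariant, and the points $H(\bo,\ba)$ with $\|\ba\|_\infty\le M$ are dense in it. Uniform continuity on $K_M$ gives $d_k\to0$. Differentiability at $\bz\in K_M$ gives $\diam F_{\bz[j]}(R)=O(w_j)$, so (E) holds with $R_m=R$. We may assume that $\rho:=\rho(R,M)>0$. Since the set $Y$ in Lemma \ref{key} is finite, there are $\bz\in K_M$ and two words $\ba,\ba'$ of the same length $k$ with
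\[
\rho^j\le\Gamma\,\|H(\bo,\ba,\bz[j])-H(\bo,\ba',\bz[j])\|\le C\sum_{i=j}^{j+k-1}\|\partial_{z_{-i}}H(\bz)\|+o(w_j)
\]
for infinitely many $j$. Testing the bounded operator $DH(\bz)$ on finitely supported sequences with coordinates $\pm1/w_i$ shows that $\sum_i\|\partial_{z_{-i}}H(\bz)\|/w_i<\infty$. The right-hand side is therefore $o(w_j)=o(\gamma_w^{-j})$, and $\rho\gamma_w<1$. $\blacksquare$

\begin{thebibliography}{99}\small
\bibitem{AZ} J. Appell and P. P. Zabrejko. \emph{Nonlinear Superposition Operators}. Cambridge University Press, 1990.
\bibitem{Atk} G. Atkinson. Recurrence of co-cycles and random walks. \emph{J. London Math. Soc. (2)} 13 (1976), 486--488.
\bibitem{BCSF} G. Bainier, A. Chaillet, R. Sepulchre, and A. Franci. State-space fading memory. arXiv:2603.23814, 2026.
\bibitem{BW} M. A. Berger and Y. Wang. Bounded semigroups of matrices. \emph{Linear Algebra Appl.} 166 (1992), 21--27.
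\bibitem{BC} S. Boyd and L. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. \emph{IEEE Trans. Circuits Syst.} 32 (1985), 1150--1161.
\bibitem{GHO} L. Grigoryeva, A. Hart, and J.-P. Ortega. Chaos on compact manifolds: Differentiable synchronizations beyond the Takens theorem. \emph{Phys. Rev. E} 103 (2021), 062204.
\bibitem{GO} L. Grigoryeva and J.-P. Ortega. Differentiable reservoir computing. arXiv:1902.06094, 2019. Statements and numbering refer to the arXiv version.
\bibitem{HPS} M. Hirsch, C. Pugh, and M. Shub. \emph{Invariant Manifolds}. Lecture Notes in Mathematics 583, Springer, 1977.
\bibitem{Jaeger} H. Jaeger. The ``echo state'' approach to analysing and training recurrent neural networks. GMD Report 148, 2001; with an erratum note, 2010.
\bibitem{Kol} A. N. Kolmogorov. On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval. \emph{Amer. Math. Soc. Transl.} 4 (1949).
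\bibitem{Manj} G. Manjunath. Stability and memory-loss go hand-in-hand: three results in dynamics and computation. \emph{Proc. R. Soc. A} 476 (2020), 20200563.
\bibitem{Mor} I. D. Morris. Mather sets for sequences of matrices and applications to the study of joint spectral radii. \emph{Proc. London Math. Soc.} 107 (2013), 121--150.
\bibitem{OR} J.-P. Ortega and F. Rossmannek. Echoes of the past: A unified perspective on fading memory and echo states. arXiv:2508.19145, 2025.
\bibitem{Ose} V. I. Oseledets. A multiplicative ergodic theorem. \emph{Trans. Moscow Math. Soc.} 19 (1968), 197--231.
\bibitem{Rue} D. Ruelle. Ergodic theory of differentiable dynamical systems. \emph{Publ. Math. IH\'ES} 50 (1979), 27--58.
\bibitem{Sch} S. J. Schreiber. On growth rates of subadditive functions for semiflows. \emph{J. Differential Equations} 148 (1998), 334--350.
\bibitem{Stark} J. Stark. Regularity of invariant graphs for forced systems. \emph{Ergodic Theory Dynam. Systems} 19 (1999), 155--199.
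\bibitem{SS} R. Sturman and J. Stark. Semi-uniform ergodic theorems and applications to forced systems. \emph{Nonlinearity} 13 (2000), 113--143.
\bibitem{TRK} D. N. Tran, B. S. R\"uffer, and C. M. Kellett. Convergence properties for discrete-time nonlinear systems. \emph{IEEE Trans. Automat. Control} 64 (2019), 3415--3422.
\bibitem{VvG} A. Vanderbauwhede and S. A. van Gils. Center manifolds and contractions on a scale of Banach spaces. \emph{J. Funct. Anal.} 72 (1987), 209--224.
\end{thebibliography}

\end{document}
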